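\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\dA}{\,d\mathcal A}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Rank structured QR iterations and normal plus low rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast QR eigensolvers for Hermitian plus low rank and unitary plus low rank matrices rely on the low rank of the off-diagonal blocks of all the iterates. We determine, up to polynomial factors, which matrices have this property numerically and keep it under backward errors. Let $A\in\C^{n\times n}$ with $\|A\|\le1$. Suppose that, for every $E$, the upper off-diagonal blocks of every Hessenberg matrix unitarily similar to $A+E$ are within $\eps+L\|E\|$ of rank $r$. We prove that $A$ is close to a normal matrix plus a correction of rank $O(r^5\ell^2)$, where $\ell=\log(nL/\eps)$, and that on the spectrum of the normal part $\bar z$ is close to a rational function of degree at most $r$. Both errors are at most $(nL\ell)^C\eps$ for an absolute constant $C$. Conversely, a representation of this kind with degree $d$, rank $k$ and error $\eps$ gives the property with rank $O(d(k+1)\log(1/\eps))$ and tolerance $n^C(\eps+\|E\|)$. In particular, the spectrum of the normal part may lie on any fixed analytic Jordan curve or polygon.
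\end{abstract}

\section{Introduction}

The QR method can be accelerated when its iterates are quasiseparable, that is, when their off-diagonal blocks have small rank. This happens for low rank corrections of Hermitian matrices \cite{EGG} and of unitary matrices \cite{BEGG}, two classes which contain the usual linearizations of scalar and matrix polynomials. Backward stable algorithms were obtained for companion and block companion matrices in \cite{AMVW,AMRVW}. Bevilacqua, Del Corso and Gemignani \cite{BDG} treated all unitary plus rank $k$ Hessenberg matrices, with a backward stable step of cost $O(nk)$. Tests for membership in the two classes are given in \cite{DPRV}, and condensed forms of other perturbed normal matrices are studied in \cite{BDG13}.

How far can this approach reach? The closest results come from the theory of Krylov methods. Faber and Manteuffel \cite{FM} showed that the Hessenberg forms of $A$ are all banded essentially only if $A^H$ is a polynomial in $A$ of low degree. If $A^H=f(A)+R$, with $f$ rational of low degree and $R$ of low rank, then the Hessenberg forms are quasiseparable; see Barth and Manteuffel \cite{BM} and Beckermann, Mertens and Vandebril \cite{BMV}. Liesen \cite{Li} showed that for $R=0$ such a relation confines the eigenvalues to a line or a circle, unless there are few of them. These results concern exact ranks. The storage needed for an iterate, however, depends on its numerical ranks, and a computed iterate is similar only to a perturbation of $A$.

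In this paper we answer the question in the numerical setting. We write $A\in\cP(r,\eps,L)$ if
\begin{equation}\label{eq:P}
\sigma_{r+1}\bigl(H(1:j,\,j+1:n)\bigr)\le \eps+L\,\|QHQ^H-A\|,\qquad 1\le j<n,
\end{equation}
for every upper Hessenberg $H$ and every unitary $Q$. Thus, whatever the shifts and whatever the size of the backward error, an iterate has numerical ranks at most $r$, at a tolerance which grows linearly with that error. We write $A\in\cN(d,k,\eps)$ if
\begin{equation}\label{eq:N}
A=N+R+E,\qquad N\text{ normal},\quad \rank R\le k,\quad \|E\|\le\eps,
\end{equation}
and some rational function $f$ of degree at most $d$ satisfies $|f(\lambda)-\bar\lambda|\le\eps$ at every eigenvalue $\lambda$ of $N$. The two classical cases correspond to $f(z)=z$ and $f(z)=1/z$.

Let $\|A\|\le1$, $0<\eps\le1/2$, $L\ge1$ and $\ell=\log_2(nL/\eps)$, and let $C$ denote an absolute constant. We prove the following.
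\begin{enumerate}
\item If $A\in\cP(r,\eps,L)$, then $A\in\cN\bigl(r,\,O(r^5\ell^2),\,(nL\ell)^C\eps\bigr)$. Nothing is assumed about the eigenvalues or the eigenvectors of $A$ (Theorem~\ref{thm:nec}).
\item If $A\in\cN(d,k,\eps)$, then $A\in\cP\bigl(O(d(k+1)\log(1/\eps)),\,n^C\eps,\,n^C\bigr)$. Nothing is assumed about the location of the poles of $f$ relative to the spectrum of $N$ (Theorem~\ref{thm:suf}).
\item If $A$ is unreduced Hessenberg and differs by low rank from a matrix with well conditioned eigenvectors, then a conclusion of the first type follows from a bound on the numerical ranks of the exact QR iterates alone (Corollary~\ref{cor:exact}).
\end{enumerate}
So a rank structure which survives all shifts and all backward errors always comes from a normal matrix, and the spectra which can occur are described by a scalar approximation problem. These are statements about the iterates; we do not propose a new eigensolver.

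Section~\ref{sec:prel} collects notation and elementary facts. In Section~\ref{sec:rep} the representation \eqref{eq:N} is derived from \eqref{eq:P}. Section~\ref{sec:back} proves the converse by following the effect of a backward error on the structure. Examples are given in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

Throughout, $n\ge2$, $r,d\ge1$ and $k,s\ge0$ are integers, and $\|\cdot\|$ is the spectral norm. Singular values are listed in decreasing order and padded with zeros. The constant $C$ may change from line to line. It is absolute, as are the constants in $O(\cdot)$ unless otherwise stated. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Planar area is denoted by $\mathcal A$. A matrix is \emph{$\kappa$-diagonalizable} if it equals $V\Lambda V^{-1}$ with $\Lambda$ diagonal and $\|V\|\|V^{-1}\|\le\kappa$.

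\begin{definition}
We write $M\in\cR(k,\eta)$ if $\sigma_{k+1}(M)\le\eta$.
\end{definition}

This means that $M$ is within $\eta$ of a matrix of rank at most $k$ or, equivalently, that $\|Mx\|\le\eta\|x\|$ on a subspace of codimension at most $k$. The property passes to adjoints and compressions, and both parameters add when matrices are added. Note also that every $n\times n$ matrix lies in $\cN(d,n,\eps)$, with $N=0$ and $f=0$.

\begin{definition}
For a nonderogatory matrix $A$, $\tau_r(A)$ is the supremum of $\sigma_{r+1}(H(1:j,j+1:n))$ over all $j$ and all unreduced upper Hessenberg matrices $H$ unitarily similar to $A$.
\end{definition}

If $A$ is itself unreduced Hessenberg, this is the supremum over its exact QR iterates, with arbitrary shifts outside the spectrum. Indeed, if $H=Q^HAQ$ is unreduced, then $Qe_1$ is a cyclic vector of $A$, so $Qe_1=p(A)e_1$ with $p(A)$ invertible. By the implicit Q theorem, the zeros of $p$ used as shifts produce $H$, up to a diagonal unitary similarity.

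\begin{lemma}\label{lem:krylov}
Let $A$ be nonderogatory with $\tau_r(A)\le\eps$. For every $v\in\C^n$ there are polynomials $p,q$ of degree at most $r$, not both zero, such that
\[
\|(A^Hp(A)-q(A))v\|\le\eps\|p(A)v\|.
\]
\end{lemma}
\begin{proof}
Let $v$ be cyclic and $\mathcal K=\operatorname{span}(v,Av,\dots,A^rv)$. The claim is obvious if $\mathcal K=\C^n$. Otherwise let $H$ be the Hessenberg form of $A$ with starting vector $v$. The matrix $H(1:r+1,r+2:n)^H$ represents the restriction of $A^H$ to $\mathcal K$ followed by the projection onto $\mathcal K^\perp$. It has $r+1$ columns, so some unit vector $p(A)v\in\mathcal K$ is mapped by $A^H$ to within $\eps$ of $\mathcal K$. This proves the claim for cyclic vectors. They are dense, and the general case follows by normalizing the coefficient vector of $(p,q)$ and passing to a limit.
\end{proof}

The next facts are well known; compare \cite{BMV,DPRV}.

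\begin{lemma}\label{lem:rank}
Let $g$ be rational of degree at most $d$ and finite on the spectra of the matrices below.
\begin{enumerate}
\item If $\rank(M-M')\le k$, then $\rank(g(M)-g(M'))\le dk$.
\item If $H$ is upper Hessenberg, then $\rank g(H)(j+1:n,1:j)\le d$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $g(z)=1/(z-\beta)$ the two claims follow from the resolvent identity and from the nullity theorem. They extend to a constant plus a combination of $d$ such functions. Every $g$ can be put in this form by an arbitrarily small change of its coefficients, and upper bounds on ranks are preserved in the limit.
\end{proof}

For a rational function $f$ of degree at most $d$, let $\Sigma(f)$ be the set of finite zeros and poles of $f'$, with $\Sigma(f)=\emptyset$ if $f$ is constant. It has at most $3d$ points.

\begin{lemma}\label{lem:dist}
Let $c\in\C$ and $t>0$.
\begin{enumerate}
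\item If $\dist(c,\Sigma(f))\ge20dt$, then $|f'(z)-f'(c)|\le|f'(c)|/4$ for $|z-c|\le t$.
\item Let $h$ be analytic on $|z-c|\le t$, with $\beta=|h'(c)|>0$ and $|h'(z)-h'(c)|\le\beta/4$. Then $h$ is injective, $|h(z)-h(c)|\le\frac54\beta|z-c|$, and the image of $h$ contains the open disc of radius $\frac34\beta t$ about $h(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $f$ is not constant, $f'$ has at most $4d$ finite zeros and poles, counted with multiplicity. Hence $|f''/f'|\le4/(19t)$ on the disc, and part 1 follows from $e^{4/19}-1<1/4$. In part 2 all difference quotients of $h$ are within $\beta/4$ of $h'(c)$. This gives the first two claims, and Rouch\'e's theorem gives the third.
\end{proof}

\section{Representation}\label{sec:rep}

We first assume that $A$ is a low rank correction of a $\kappa$-diagonalizable matrix $B$. We derive an approximate rational relation between $B$ and $B^H$, and use it to construct the normal part. We then show that \eqref{eq:P} supplies such a matrix $B$, with a polynomial bound on $\kappa$, after a small perturbation of $A$.

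\subsection{A rational relation with the adjoint}

The polynomials of Lemma~\ref{lem:krylov} depend on $v$. The next lemma removes this dependence. The use of an extremal vector is borrowed from the theory of locally linearly dependent operators \cite{BS}. For related results on quadratic inequalities see \cite{Ag}.

\begin{lemma}\label{lem:ext}
Let $A$ be nonderogatory with $\tau_r(A)\le\eps$, and let $D=2r+2$. There are polynomials $p_i,q_i$, $1\le i\le D$, of degree at most $r$ and not all zero, and a subspace $\cW$ of codimension at most $D^2+1$, such that
\begin{equation}\label{eq:vec}
\sum_i\|(A^Hp_i(A)-q_i(A))x\|^2\le\eps^2\sum_i\|p_i(A)x\|^2,\qquad x\in\cW.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $n>D^2+1$. Identify pairs $(p,q)$ with vectors $\xi\in\C^D$, and put $P_\xi=p(A)$ and $M_\xi=A^Hp(A)-q(A)$. Define the $D\times D$ matrix $F(x,y)$ by
\[
\zeta^HF(x,y)\xi=(M_\zeta y)^H(M_\xi x)-\eps^2(P_\zeta y)^H(P_\xi x).
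\]
It is linear in $x$, and $F(y,x)=F(x,y)^H$. Write $F(x)=F(x,x)$. Lemma~\ref{lem:krylov} says that $\lambda_{\min}(F(x))\le0$ for every $x$.

For $t>0$ let the unit vector $v$ minimize $\tr e^{-tF(v)}$, and put $Y_t=e^{-tF(v)}/\tr e^{-tF(v)}$. Since $ue^{-tu}\le1/t$ for $u\ge0$,
\[
\tr(Y_tF(v))\le\lambda_{\min}(F(v))+D/t\le D/t.
\]
The equations $v^Hx=0$ and $F(x,v)=0$ hold on a subspace $\cW_t$ of codimension $D^2+1$. For a unit vector $x\in\cW_t$ and $0\le\theta\le1$, the vector $v_\theta=\sqrt{1-\theta}\,v+\sqrt\theta\,x$ has norm one, and
\[
F(v_\theta)=(1-\theta)F(v)+\theta F(x).
\]
The derivative of $\tr e^{-tF(v_\theta)}$ at $\theta=0$ is nonnegative. Therefore $\tr(Y_tF(x))\le\tr(Y_tF(v))\le D/t$.

By compactness, along a sequence $t\to\infty$ we have $\cW_t\to\cW$ and $Y_t\to Y$, where $Y$ is positive semidefinite of trace one. Then $\tr(YF(x))\le0$ on $\cW$. Writing $Y=\sum_{i=1}^D\xi_i\xi_i^H$ with $\xi_i=(p_i,q_i)$ gives \eqref{eq:vec}.
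\end{proof}

\begin{theorem}\label{thm:rat}
Let $A$ be nonderogatory with $\tau_r(A)\le\eps$, where $\eps>0$. Let $B$ be $\kappa$-diagonalizable with $\rank(A-B)\le k$. There is a rational function $f$ of degree at most $r$, finite on the spectrum of $B$, such that $B^H-f(B)\in\cR(s,\eta)$, where
\[
s=(2r+2)^2+1+(2r+1)(k+1),\qquad \eta=2\kappa\sqrt{2n(r+1)}\;\eps.
\]
\end{theorem}
\begin{proof}
Take $p_i,q_i$ and $\cW$ from Lemma~\ref{lem:ext}. If all $p_i$ vanish, then $q_i(A)\cW=0$ for some $q_i\ne0$. As $A$ is nonderogatory, $\dim\cW\le r$. Thus $n\le s$ and any $f$ will do.

Otherwise put $w(z)^2=\sum_i|p_i(z)|^2$, $p=\sum_i\gamma_ip_i$ and $q=\sum_i\gamma_iq_i$, with $\gamma$ uniformly distributed on the unit sphere of $\C^D$. For fixed $z$ and $a>0$, the probability that $|p(z)|^2<a\,w(z)^2$ is at most $(D-1)a$. We can therefore fix $\gamma$ so that $p\ne0$ and $w(\lambda)^2\le nD|p(\lambda)|^2$ at all eigenvalues of $B$. Diagonalizing $B$, we obtain
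\[
\sum_i\|p_i(B)x\|^2\le\kappa^2nD\,\|p(B)x\|^2,\qquad x\in\C^n.
\]

Let $\mathcal V$ be the sum of the eigenspaces of $B$ with $p(\lambda)\ne0$. Each eigenspace of $B$ has dimension at most $k+1$, because $A$ is nonderogatory. So $\mathcal V$ has codimension at most $r(k+1)$. Let $\cW'$ consist of the vectors $x\in\cW\cap\mathcal V$ with $(A-B)B^jx=0$ for $0\le j<r$. Its codimension is at most $s-k$, and $A^jx=B^jx$ for $x\in\cW'$ and $j\le r$. By \eqref{eq:vec} and the Cauchy--Schwarz inequality,
\[
\|A^Hy-q(B)x\|\le\tfrac12\eta\|y\|,\qquad y=p(B)x,\quad x\in\cW'.
\]
Take $f=q/(p+\alpha)$ with $\alpha\ne0$ small. Then $f$ is finite on the spectrum of $B$. On $\mathcal V$ the matrix $p(B)$ is invertible, and $f(B)\to q(B)p(B)^{-1}$ as $\alpha\to0$. For small $\alpha$ we thus have $\|(A^H-f(B))y\|\le\eta\|y\|$ on $p(B)\cW'$, which has the same dimension as $\cW'$. Replacing $A^H$ by $B^H$ adds at most $k$ to the rank.
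\end{proof}

\subsection{The normal part}

The eigenvalues of $B$ need not satisfy $|f(\lambda)-\bar\lambda|\approx\eta$, as a Hermitian matrix plus a correction of rank one already shows. The normal part must therefore have different eigenvalues. On a disc where $f$ is nearly affine, we find it as an analytic function of a Hermitian matrix.

\begin{lemma}\label{lem:local}
Let $f$ have degree at most $d$. Let $\eta>0$, $t\ge12\kappa\eta$ and $\dist(c,\Sigma(f))\ge20dt$, and let $m$ be an integer with $2^m\ge\max(4\kappa,t/\eta)$. Suppose that $B$ is $\kappa$-diagonalizable, that its eigenvalues lie within $t/8$ of $c$, and that $B^H-f(B)\in\cR(s,\eta)$. Then there is a normal matrix $N$ such that
\begin{enumerate}
\item $B-N\in\cR(2sm,8\kappa\eta)$;
\item all but at most $3sm$ eigenvalues $\nu$ of $N$, counted with multiplicity, satisfy $|f(\nu)-\bar\nu|\le16\kappa\eta$.
\end{enumerate}
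\end{lemma}
\begin{proof}
Choose $\omega$ with $|\omega|=1$ and $f'(c)=\omega^2|f'(c)|$, and set
\[
h(z)=\omega z+\bar\omega f(z),\qquad S=\omega B+\bar\omega B^H.
\]
The matrix $S$ is Hermitian, and $h(B)=S+R+E$ with $\rank R\le s$ and $\|E\|\le\eta$. Put $\beta=|h'(c)|=1+|f'(c)|$ and $\rho=\beta t/6$, so that $t\le6\rho$ and $2\kappa\eta\le\rho$. By Lemma~\ref{lem:dist}, the eigenvalues of $h(B)$ are within $\rho$ of $h(c)$, and $h$ has an inverse on the disc of radius $4\rho$ about $h(c)$. By Cauchy's estimates this inverse has the form
\[
\psi(u)=c+\sum_{j\ge1}a_j(u-h(c))^j,\qquad |a_j|\le t(4\rho)^{-j}.
\]
In particular $B=\psi(h(B))$.

Put $Z=h(B)-h(c)I$ and $S_0=S-h(c)I$. Let $P$ be the spectral projector of $S$ for the eigenvalues within $2\rho$ of $h(c)$. Define $N$ to be $\psi(S)$ on the range of $P$ and zero on its orthogonal complement. This matrix is normal.

The subspace $\cW=\{x: RZ^jx=0,\ 0\le j<m\}$ has codimension at most $sm$. For a unit vector $x\in\cW$ the vectors $x_j=Z^jx$ satisfy
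\begin{equation}\label{eq:rec}
\|x_j\|\le\kappa\rho^j\quad(j\ge0),\qquad x_{j+1}=S_0x_j+Ex_j\quad(0\le j<m).
\end{equation}
Suppose that $Px=0$, and put $b_j=\|(I-P)x_j\|/(2\rho)^j$. Then $b_0=1$ and $b_{j+1}\ge b_j-2^{-j-1}\kappa\eta/\rho$ for $j<m$, whence $b_m\ge1/2$. But $b_m\le\kappa2^{-m}\le1/4$. Thus $\cW\cap\ker P=\{0\}$, and $\rank(I-P)\le sm$.

For an arbitrary unit vector $x\in\cW$, \eqref{eq:rec} and $\|S_0P\|\le2\rho$ give $\|Px_j-S_0^jPx\|\le2^j\rho^{j-1}\kappa\eta$ for $j\le m$. Since $P(B-N)x=\sum_{j\ge1}a_j(Px_j-S_0^jPx)$, it follows that
\[
\|P(B-N)x\|\le\frac{t\kappa\eta}{\rho}\sum_{j=1}^m2^{-j}+t\sum_{j>m}(\kappa4^{-j}+2^{-j})\le8\kappa\eta.
\]
Hence $P(B-N)\in\cR(sm,8\kappa\eta)$, and part 1 follows.

On the range of $P$ we have $h(N)=S$, that is, $f(N)=\omega S-\omega^2N$. We also have $B^H=\omega S-\omega^2B$. With $\Delta=P(N-B)P$, on the same range,
\[
N^H-f(N)=\Delta^H+\omega^2\Delta\in\cR(2sm,16\kappa\eta).
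\]
The singular values of the left-hand side are the numbers $|\bar\nu-f(\nu)|$. Adding the at most $sm$ eigenvalues which belong to $\ker P$, we get part 2.
\end{proof}

\begin{theorem}\label{thm:normal}
Let $B\in\C^{n\times n}$ be $\kappa$-diagonalizable. Let $f$ have degree at most $d$ and be finite on the spectrum of $B$, and suppose that $B^H-f(B)\in\cR(s,\eta)$ with $\eta>0$. Then, with $m=\lceil\log_2(4\kappa+\|B\|/\eta)\rceil$,
\[
B\in\cN\bigl(d,\ O(d^3m^2s),\ O(nd\kappa^2\eta)\bigr).
\]
\end{theorem}
\begin{proof}
We first divide the eigenvalues into groups. Let $\Sigma=\Sigma(f)\cup\{0\}$ and $\rho_0=240d\kappa\eta$, and assign each eigenvalue to a nearest point $a\in\Sigma$. Their distance is at most $\|B\|$. The eigenvalues assigned to $a$ with $|\lambda-a|\le\rho_0$ form an \emph{inner} group. For $0\le i\le m$, consider those with $2^i\rho_0<|\lambda-a|\le2^{i+1}\rho_0$, and put $t=2^i\rho_0/(20d)$. A maximal $t/8$-separated subset of them has $O(d^2)$ points. Using these as centres, we divide them into $O(d^2)$ \emph{outer} groups, each within $t/8$ of its centre $c$. Here $\dist(c,\Sigma)\ge20dt$ and $12\kappa\eta\le t\le\|B\|$. The total number $G$ of nonempty groups satisfies $G\le n$ and $G=O(d^3m)$.

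Order the columns of the eigenvector matrix by groups and take its QR factorization. After a unitary similarity, $B=T\Lambda T^{-1}$ with $T$ upper triangular and $\|T\|\|T^{-1}\|\le\kappa$. Partition all matrices according to the groups. The diagonal blocks $B_j=T_j\Lambda_jT_j^{-1}$ are $\kappa$-diagonalizable and satisfy $B_j^H-f(B_j)\in\cR(s,\eta)$. Since $f(B)$ is upper triangular, the part of a block row of $B$ to the right of the diagonal block is the adjoint of a submatrix of $B^H-f(B)$. Consequently
\[
B-(B_1\oplus\dots\oplus B_G)\in\cR(Gs,G\eta).
\]

For an outer group let $N_j$ be given by Lemma~\ref{lem:local}. For an inner group take $N_j=\Lambda_j$. Since $\|B_j-aI\|\le\kappa\rho_0$, we have $\|B_j-N_j\|\le2\kappa\rho_0$ and $f(B_j)-\bar aI\in\cR(s,\eta+\kappa\rho_0)$. Thus $f(\Lambda_j)-\bar aI\in\cR(s,2\kappa^2\rho_0)$, and all but at most $s$ eigenvalues of $N_j$ satisfy $|f(\nu)-\bar\nu|\le3\kappa^2\rho_0$.

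The matrix $N=N_1\oplus\dots\oplus N_G$ is normal, and $B-N\in\cR(3Gsm,O(nd\kappa\eta))$. At most $3Gsm$ of its eigenvalues violate $|f(\nu)-\bar\nu|\le3\kappa^2\rho_0$. Replace each of them by an eigenvalue which satisfies this bound; the change has rank at most $3Gsm$. If there is no such eigenvalue, then $n\le3Gsm$ and the claim is trivial.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $A$ be nonderogatory with $\tau_r(A)\le\eps$, where $\eps>0$, and let $B$ be $\kappa$-diagonalizable with $\rank(A-B)\le k$. Then
\[
A\in\cN\Bigl(r,\ O\bigl(r^4(r+k)\log^2(4\kappa+\|B\|/\eps)\bigr),\ (n\kappa)^C\eps\Bigr).
\]
\end{corollary}
\begin{proof}
We may assume $r<n$. Apply Theorem~\ref{thm:rat}, where $s=O(r(r+k))$ and $\eta\ge\eps$, and then Theorem~\ref{thm:normal} with $d=r$. Finally add $A-B$ to the low rank term.
\end{proof}

\subsection{Conditioning of the eigenvectors}

In this subsection $\|A\|\le1$ and $A\in\cP(r,\eps,L)$, with $0<\eps\le1/2$ and $L\ge1$. We put $\ell=\log_2(nL/\eps)$ and write $a\lesssim b$ for $a\le(nL\ell)^Cb$. In the two lemmas we assume $n\ge r+2$, and
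\[
\mu(z)=\sigma_{n-r}(A-zI)
\]
is the $(r+1)$-th smallest singular value of $A-zI$.

\begin{lemma}\label{lem:area}
For every $t\ge\eps$ the set $\{z:\mu(z)\le t\}$ has area at most $16\pi n^3L^2t^2$.
\end{lemma}
\begin{proof}
If $\mu(z)\le t$, there is an orthogonal projector $P$ of rank $r+1$ with $\|(A-zI)P\|\le t$. The matrix $A-(A-zI)P$ is within $t$ of $A$ and acts as $zI$ on the range of $P$. It therefore has a Hessenberg form whose first $r+1$ basis vectors span this range. By \eqref{eq:P} with $j=r+1$, the range contains a unit vector $x$ with $\|x^HA(I-P)\|\le\eps+Lt$. Hence
\[
\|(A-zI)x\|\le t,\qquad \|x^H(A-zI)\|\le\eps+Lt+t\le3Lt.
\]
If $x'$ is obtained in the same way from another point $z'$ of the set, then
\[
|z-z'|\,|x'^Hx|=|x'^H(A-z'I)x-x'^H(A-zI)x|\le4Lt.
\]
The set cannot contain $n+1$ points at mutual distances greater than $4nLt$, since the corresponding vectors of $\C^n$ would have a strictly diagonally dominant Gram matrix. It is thus covered by $n$ discs of radius $4nLt$.
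\end{proof}

We now regularize the eigenvectors. The idea of bounding eigenvalue condition numbers by an area, after a random perturbation, is due to Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}; see also \cite{BGKS}, and \cite{Co} for a deterministic construction. Their perturbation has full rank, and their bound grows like the reciprocal of its norm. Lemma~\ref{lem:area} lets us avoid the factor $1/\eps$ by adding a large term of low rank.

\begin{lemma}\label{lem:reg}
There are matrices $A'$ and $B$ with simple eigenvalues such that $\|A'-A\|\le n\eps$, $\rank(B-A')\le r+1$, $\|B\|\le4n^2$, and $B$ is $\kappa$-diagonalizable with $\kappa\lesssim1$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the disc $|z|\le4n^2$. For $X_0\in\C^{n\times(r+1)}$ put $X=[X_0,\ \eps I]$ and $\rho(z)=\sigma_n([A-zI,\ X])$. We first find $X_0$ such that
\begin{equation}\label{eq:int}
\|X_0\|\le2n,\qquad \int_\Omega\rho(z)^{-2}\dA(z)\lesssim1.
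\end{equation}
Let $X_0$ have independent standard complex Gaussian entries. The event $\mathcal E=\{\|X_0\|\le2n\}$ has probability at least $3/4$. Fix $z\in\Omega$ with $\mu=\mu(z)\ge\eps$. Let the columns of $U$ be left singular vectors for the $r$ smallest singular values of $A-zI$, and put $\gamma=\sigma_r(\Gamma)$ with $\Gamma=X_0^HU$. The matrix $\Gamma$ is $(r+1)\times r$ Gaussian, so $\E\gamma^{-2}\le\E\tr(\Gamma^H\Gamma)^{-1}=r$.

Take a unit vector $y$ with $\|y^H[A-zI,\ X]\|=\rho=\rho(z)$. Write $y=y_1+y_2$, with $y_1$ in the range of $U$ and $y_2$ orthogonal to it. On $\mathcal E$ we have $\|y_2\|\le\rho/\mu$, $\gamma\|y_1\|\le\rho+2n\|y_2\|$ and $\gamma\le2n$. Since $1\le\|y_1\|+\|y_2\|$, it follows that
\[
\rho^{-1}\le\gamma^{-1}(1+4n/\mu)\lesssim(\gamma\mu)^{-1}.
\]
As $\rho(z)\ge\eps$ always holds, for every $z\in\Omega$ we get $\E[1_{\mathcal E}\,\rho(z)^{-2}]\lesssim\max(\eps,\mu(z))^{-2}$. By Lemma~\ref{lem:area}, the integral of the right-hand side is $\lesssim1$ over $\{\mu\le\eps\}$, and also over each of the $O(\ell)$ sets $\{2^i\eps<\mu\le2^{i+1}\eps\}$ with $i\ge0$ and $2^i\eps<1$. On the rest of $\Omega$ the integrand is at most one. Fubini's theorem now gives a matrix $X_0$ with \eqref{eq:int}, which we fix.

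Let $Y_0\in\C^{(r+1)\times n}$ and $Y_1\in\C^{n\times n}$ have independent entries, uniformly distributed in the unit disc. Let $Y=(y_{ab})$ consist of $Y_0$ stacked above $Y_1$, and set
\[
A'=A+\eps Y_1,\qquad B=A+XY=A'+X_0Y_0.
\]
The required bounds on the norms and on the rank hold, and both matrices have simple eigenvalues almost surely. Let $\lambda_i$ be an eigenvalue of $B$, with unit right and left eigenvectors $u$ and $w$ and condition number $\kappa_i=1/|w^Hu|$. First order perturbation theory gives
\[
\sum_{a,b}\left|\frac{\partial\lambda_i}{\partial y_{ab}}\right|^2=\kappa_i^2\|w^HX\|^2.
\]
Moreover $w^H(A-\lambda_iI)=-w^HXY$ and $\|Y\|\le2n$, so $\rho(\lambda_i)\le(1+2n)\|w^HX\|$. Therefore
\begin{equation}\label{eq:kappa}
\sum_i\kappa_i^2\le(1+2n)^2\sum_{a,b}\sum_i\rho(\lambda_i)^{-2}\left|\frac{\partial\lambda_i}{\partial y_{ab}}\right|^2.
\end{equation}

Fix all entries of $Y$ except $y=y_{ab}$. Since $y$ multiplies a matrix of rank at most one, $\det(zI-B)=\alpha(z)-y\beta(z)$ with polynomials $\alpha$ and $\beta$. The eigenvalues which vary with $y$ are the local inverses of the rational function $\alpha/\beta$, and they stay in $\Omega$. The substitution $y=\alpha(z)/\beta(z)$ gives
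\[
\int_{|y|\le1}\sum_i\rho(\lambda_i)^{-2}\left|\frac{\partial\lambda_i}{\partial y}\right|^2\dA(y)\le\int_\Omega\rho(z)^{-2}\dA(z).
\]
By \eqref{eq:int} and \eqref{eq:kappa}, $\E\sum_i\kappa_i^2\lesssim1$. The matrix $V$ of unit right eigenvectors has $\|V\|^2\le n$ and $\|V^{-1}\|^2\le\sum_i\kappa_i^2$. Hence some $Y$ has all the required properties.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:nec}
Let $A\in\C^{n\times n}$, $\|A\|\le1$, $0<\eps\le1/2$, $L\ge1$ and $\ell=\log_2(nL/\eps)$. If $A\in\cP(r,\eps,L)$, then
\[
A\in\cN\bigl(r,\ O(r^5\ell^2),\ (nL\ell)^C\eps\bigr).
\]
\end{theorem}
\begin{proof}
The case $n\le r+1$ is trivial. Otherwise take $A'$ and $B$ from Lemma~\ref{lem:reg}. By \eqref{eq:P}, $\tau_r(A')\le\eps'=(1+nL)\eps$. Apply Corollary~\ref{cor:exact} to $A'$ with $k=r+1$. We have $\log(4\kappa+\|B\|/\eps')=O(\ell)$ and $(n\kappa)^C\eps'\lesssim\eps$. It remains to add $A-A'$ to the error term.
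\end{proof}

\section{Backward error analysis}\label{sec:back}

We turn to the converse. A backward error of size $\delta$ moves the eigenvalues of the normal part, while $f$ is known to be accurate only at the unperturbed eigenvalues and may have poles arbitrarily close to them. We show that a logarithmic increase of the degree makes the approximation valid on a whole neighbourhood.

We use the theorem of Khavinson and Neumann \cite{KN}: if $f$ is rational of degree $d\ge2$, then $f(z)=\bar z$ has at most $5(d-1)$ solutions. The last step of the proof is Vitushkin's localization \cite{Ga}. The open $t$-neighbourhood of a set $K$ is denoted by $K_t$.

\begin{lemma}\label{lem:nbhd}
Let $K$ be a set of at most $n$ points in the disc $|z|\le2$, and let $0<\delta\le1$. Let $f$ be rational of degree at most $d\le n$, with $|f(z)-\bar z|\le\delta$ on $K$. There is a rational function $g$ of degree $O(d\log(2/\delta))$, without poles in $K_{3\delta}$, such that $|g(z)-\bar z|\le n^C\delta$ on the closure of $K_{2\delta}$.
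\end{lemma}
\begin{proof}
Put $t=4\delta$. Let $\Sigma$ consist of $\Sigma(f)$ and of the solutions of $f(z)=\bar z$ with $|f'(z)|>1$. There are at most $5d$ such solutions. For degree at least two this follows from \cite{KN}. For degree one they are fixed points, with derivative $|f'(z)|^2\ne1$, of the M\"obius map $\bar f\circ f$, where $\bar f$ has the conjugate coefficients; so there are at most two. Thus $\Sigma$ has at most $8d$ points.

Let $\lambda\in K$ with $\dist(\lambda,\Sigma)\ge20dt$, and suppose that $|f'(\lambda)|\ge4$. By Lemma~\ref{lem:dist}, $f$ is injective on the closed disc of radius $t$ about $\lambda$, and its image contains the closed disc of radius $t$ about $\bar\lambda$. Hence $z\mapsto f^{-1}(\bar z)$ maps the first disc into itself and has a fixed point. At that point $|f'|\ge3$, so it belongs to $\Sigma$, a contradiction. Therefore $|f'|\le5$ and $|f(z)-\bar z|\le7t$ on this disc.

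Let $c_1,\dots,c_J$ be the points of $\Sigma$ within $20dt$ of $K$. Define $f_0=f$, the constant functions $f_j=\bar c_j$, and $e_j(z)=|f_j(z)-\bar z|$. With $u=21dt$ we have shown that
\begin{equation}\label{eq:cand}
\min_{0\le j\le J}e_j(z)\le u,\qquad z\in K_t.
\end{equation}
We combine these approximants by means of rational weights. Let $m=\lceil\log_2(2/\delta)\rceil$ and
\[
w_0=8,\qquad w_j(z)=\frac{f(z)-\bar c_j}{z-c_j}\quad(1\le j\le J),\qquad M(z)=\max_{0\le j\le J}|w_j(z)|.
\]
We claim that
\begin{equation}\label{eq:weights}
|w_j|^me_j\le9uM^m\quad\text{on }K_t\setminus\Sigma,\qquad 0\le j\le J.
\end{equation}
For $j\ge1$ we have $e_j=|z-c_j|$, so $|w_j|$ differs from $e_0/e_j$ by at most one. By \eqref{eq:cand} this implies $e_0\le(M+1)u\le9u(M/8)^m$, which is the case $j=0$. For $j\ge1$ the claim is clear if $e_j\le4u$. If $e_j>4u$, then $|w_j|\le1+(M+1)/4\le M/2$, and the claim follows from $2^{-m}e_j\le2^{-m}(4+u)\le u$.

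For independent standard complex Gaussian variables $\gamma_j$ put
\[
g_0=\frac{\sum_{j=0}^J\gamma_jw_j^mf_j}{\sum_{j=0}^J\gamma_jw_j^m}.
\]
If $b$ is the denominator of $f$, multiplying both sums by $b^{m+1}\prod_j(z-c_j)^m$ shows that $g_0$ has degree at most $(m+1)d+mJ\le(9m+1)d$. For fixed $z\in K_t\setminus\Sigma$, the number $g_0(z)-\bar z$ is a quotient of two centred complex Gaussian variables. By \eqref{eq:weights}, the numerator has standard deviation at most $9u\sqrt{J+1}\,M^m$, while that of the denominator is at least $M^m$. H\"older's inequality with exponents $3$ and $3/2$ gives $\E|g_0(z)-\bar z|=O(u\sqrt{J+1})$. Since $\mathcal A(K_t)\le n\pi t^2$, we can fix the $\gamma_j$ so that
\begin{equation}\label{eq:L1}
\int_{K_{4\delta}}|g_0(z)-\bar z|\dA(z)\le n^C\delta^3.
\end{equation}
In particular all poles of $g_0$ in $K_{4\delta}$ are simple.

It remains to remove the poles near $K$. Choose a smooth function $\chi$ with compact support in $K_{4\delta}$, such that $0\le\chi\le1$, $\chi=1$ on $K_{3\delta}$ and $|\nabla\chi|=O(1/\delta)$. Set
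\[
g(z)=g_0(z)-\sum_\beta\chi(\beta)\,\frac{\operatorname{res}(g_0,\beta)}{z-\beta},
\]
where the sum runs over the poles in $K_{4\delta}$. This function has no poles in $K_{3\delta}$, and its degree is at most that of $g_0$. The Cauchy--Pompeiu formula, applied to $\chi(z)(g_0(z)-\bar z)$, reads
\[
g(z)-\bar z=\frac1\pi\int\frac{(g_0(\zeta)-\bar\zeta)\,\bar\partial\chi(\zeta)-\chi(\zeta)}{z-\zeta}\dA(\zeta),\qquad z\in K_{3\delta}.
\]
Let $z$ be in the closure of $K_{2\delta}$. On the support of $\bar\partial\chi$ we have $|z-\zeta|\ge\delta$, so by \eqref{eq:L1} the first term contributes at most $n^C\delta$. The second contributes at most $2\sqrt{\mathcal A(K_{4\delta})/\pi}\le8\sqrt n\,\delta$.
\end{proof}

\begin{theorem}\label{thm:suf}
Let $A\in\C^{n\times n}$, $\|A\|\le1$ and $0<\eps\le1/2$. If $A\in\cN(d,k,\eps)$, then
\[
A\in\cP\bigl(O(d(k+1)\log(1/\eps)),\ n^C\eps,\ n^C\bigr).
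\]
\end{theorem}
\begin{proof}
We may assume $d,k<n$. In \eqref{eq:N} we have $\sigma_{k+1}(N)\le1+\eps$, so at most $k$ eigenvalues of $N$ exceed $2$ in modulus. We replace them by one of the others. Then $\rank R\le2k$, and the spectrum $K$ of $N$ lies in $|z|\le2$.

Let $H$ be upper Hessenberg and $Q$ unitary. Put $A'=QHQ^H$ and $\delta=\eps+\|A'-A\|$. If $\delta>1$, the claim follows from $\|H\|\le2\delta$. Otherwise Lemma~\ref{lem:nbhd} gives a function $g$ of degree $d'=O(d\log(1/\eps))$ with $|g(z)-\bar z|\le a\delta$ on the closure of $K_{2\delta}$, where $a=n^C$.

The matrix $N'=A'-R$ satisfies $\|N'-N\|\le\delta$. Its spectrum lies in $K_{2\delta}$, and its resolvent has norm at most $1/\delta$ on the boundary of $K_{2\delta}$. This boundary has length at most $4\pi n\delta$. For $\lambda\in K$ the function
\[
g_\lambda(z)=\frac{g(z)-g(\lambda)}{z-\lambda}
\]
is analytic in $K_{3\delta}$ and bounded by $1+a$ on that boundary. Cauchy's formula gives $\|g_\lambda(N')\|\le2n(1+a)$. If $x$ is a unit eigenvector of $N$ for $\lambda$, then by normality
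\[
x^H(g(N')-g(N))=x^H(N'-\lambda I)g_\lambda(N')=x^H(N'-N)g_\lambda(N').
\]
Using an orthonormal basis of such vectors we get $\|g(N')-g(N)\|\le2n^{3/2}(1+a)\delta$. Since $\|g(N)-N^H\|\le a\delta$, it follows that $\|g(N')-N'^H\|\le n^C\delta$.

After an arbitrarily small change of its denominator, $g$ is also finite on the spectrum of $A'=N'+R$. Part 1 of Lemma~\ref{lem:rank} then shows that
\[
H^H-g(H)\in\cR\bigl(2k(d'+1),\,n^C\delta\bigr).
\]
By part 2, every block $H^H(j+1:n,1:j)$ belongs to $\cR(d'+2k(d'+1),\,n^C\delta)$. This is \eqref{eq:P} with the stated parameters.
\end{proof}

Together, the two theorems characterize the families of matrices whose iterates have polylogarithmic numerical ranks.

\begin{corollary}\label{cor:iff}
For a family $\mathcal F$ of square matrices of norm at most one and of arbitrary sizes $n\ge2$, the following are equivalent.
\begin{enumerate}
\item There is $a\ge1$ such that $A\in\cP(\lceil\log_2^a(n/\eps)\rceil,\eps,n^a)$ for all $A\in\mathcal F$ and $0<\eps\le1/2$.
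\item There is $a\ge1$ such that $A\in\cN(\lceil\log_2^a(n/\eps)\rceil,\lceil\log_2^a(n/\eps)\rceil,\eps)$ for all $A\in\mathcal F$ and $0<\eps\le1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:nec} or Theorem~\ref{thm:suf} with $(\eps/n)^b$ in place of $\eps$. If $b$ is large enough in terms of $a$, the resulting error is at most $\eps$. The resulting ranks and degrees are bounded by a fixed power of $\log_2(n/\eps)$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that the admissible spectra go well beyond lines and circles. The other two show that neither a banded form nor normality is sufficient.

\begin{example}[Curves and polygons]
Let $A=N+R$ with $\|A\|\le1$, $\rank R\le k$ and $N$ normal with spectrum in a fixed set $\Gamma$. Then $A\in\cN(d,k,\eps)$ for all $0<\eps\le1/2$, where
\begin{itemize}
\item $d=O(\log(1/\eps))$ if $\Gamma$ is a finite disjoint union of regular analytic Jordan arcs or curves;
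\item $d=O(\log^2(1/\eps))$ if $\Gamma$ is a finite union of segments, which may cross.
\end{itemize}
The constants depend only on $\Gamma$. By Theorem~\ref{thm:suf}, an iterate with backward error $E$ has numerical ranks $O((k+1)\log^2(1/\eps))$ and $O((k+1)\log^3(1/\eps))$, respectively, at the tolerance $n^C(\eps+\|E\|)$.

The degree bounds follow by a standard argument; compare \cite{GT}. Let $h$ be bounded on an arc whose length is at most half its distance from $\Gamma$. Expanding the kernel about a point of the arc, we approximate the Cauchy integral of $h$ over the arc within $O(2^{-m})$ on $\Gamma$ by a rational function of degree $m$. In the first case $\bar z$ extends analytically to a neighbourhood of $\Gamma$, and Cauchy's formula involves a fixed number of such arcs.

In the second case, subdivide the segments so that they meet only at endpoints. Make each the long diagonal of a thin rhombus, the rhombi also meeting only at endpoints. On each rhombus let $h$ be the affine function of $z$ which equals $\bar z$ on the segment, minus a fixed polynomial interpolating $\bar z$ at all the endpoints. On the boundaries of the rhombi $|h(\zeta)|=O(\dist(\zeta,\Gamma))$. Hence the parts within $\eps$ of the endpoints contribute $O(\eps)$ to Cauchy's formula, and the rest splits into $O(\log(1/\eps))$ arcs of the above kind.
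\end{example}

\begin{example}[A weighted shift]
Under the assumptions of Theorem~\ref{thm:nec} there is a necessary condition which can be checked directly:
\[
A^HA-AA^H\in\cR\bigl(O(r^2),\,(nL\ell)^C\eps\bigr).
\]
For $n\le r+1$ this is trivial. Otherwise it holds for the matrix $B$ of Lemma~\ref{lem:reg}, by Theorem~\ref{thm:rat} applied to $A'$ and because $f(B)$ commutes with $B$. It passes to $A$ since $A-B\in\cR(r+1,n\eps)$.

Let $A$ have subdiagonal entries $1,\frac12,1,\frac12,\dots$ and zeros elsewhere. Its upper off-diagonal blocks vanish, but all singular values of $A^HA-AA^H$ are at least $1/4$. If $(nL\ell)^C\eps<1/4$, then $A\in\cP(r,\eps,L)$ requires $n=O(r^2)$.
\end{example}

\begin{example}[A planar spectrum]
Let $n$ be a square and $h=1/(2\sqrt n)$. Let $A$ be normal with eigenvalues $(a+ib)h$ for integers $0\le a,b<\sqrt n$. We show that $\tau_r(A)\le n^{-3/2}/50$ requires $n=O(r^3)$.

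We may assume $r<n$. Theorem~\ref{thm:rat} with $B=A$ gives a function $f$ of degree at most $r$ such that $|f(\lambda)-\bar\lambda|\le h/8$ at all but $O(r^2)$ eigenvalues. Suppose that this bound holds at $c$, $c+h$ and $c+ih$, and that $\dist(c,\Sigma(f))\ge20rh$. The two difference quotients of $f$ at $c$ are then within $1/4$ of $1$ and of $-1$. By Lemma~\ref{lem:dist} both are within $|f'(c)|/4$ of $f'(c)$. This gives $|f'(c)|\le5/3$, so they differ by at most $5/6$, which is impossible. Only $O(r^3)$ eigenvalues lie within $20rh$ of $\Sigma(f)$, and the claim follows.
\end{example}

\section{Conclusions}\label{sec:concl}

We have characterized, up to polynomial factors, the matrices whose QR iterates keep small numerical off-diagonal ranks under all shifts and all backward errors, in the sense of \eqref{eq:P}. They are close to low rank corrections of normal matrices on whose spectrum $\bar z$ is well approximated by a rational function of low degree. The Hermitian and unitary cases are instances of degree one.

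Three questions remain open. We have not optimized the exponents, and we do not know whether $r^5$ in Theorem~\ref{thm:nec} can be replaced by $r$. We do not know whether the assumption on the eigenvectors can be dropped from Corollary~\ref{cor:exact}, which uses exact iterates only. Finally, Theorem~\ref{thm:suf} does not by itself give a fast stable algorithm, because its bound allows each compression of an iterate to multiply the backward error by a power of $n$. For unitary plus low rank matrices this growth is avoided by the factored form of \cite{BDG}, and an analogue of that form for other curves is still to be found.

\end{document}
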